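# Non-Integer Thresholds and Gaps for the Existence of the Multivariate Gamma Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** The classical existence theorems for the $p$-variate gamma distribution of Krishnamoorthy and Parthasarathy give all integer degrees of freedom $\nu$ together with a half-line starting at an integer. We show that, for a fixed non-singular covariance matrix, the exact set of admissible $\nu$ need not have this form. Its last half-line can start at a non-integer, and the fractional parts of such thresholds are dense in $(0,1)$. The set can also contain arbitrarily many separate intervals between two consecutive integers, provided that these integers and $p$ are large enough. A first gap occurs already for $p=6$. The examples rest on a new sufficient condition for $m$-factorial covariance matrices whose loadings lie on one side of a suitable quadric cone. This condition is asymptotically sharp for $m\to\infty$.

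## 1. Introduction

Let $\Sigma$ be a $(p\times p)$-covariance matrix and $T=\operatorname{diag}(t_1,\dots,t_p)$, $t_j\ge0$. A degree of freedom $\nu=2\alpha>0$ is called *admissible* for $\Sigma$ if

$$|I_p+\Sigma T|^{-\alpha}\tag{1.1}$$

is the Laplace transform (Lt) of a probability measure on $[0,\infty)^p$. This measure is the $\Gamma_p(\alpha,\Sigma)$-distribution of Krishnamoorthy and Parthasarathy [6]. We write $\mathcal A(\Sigma)$ for the set of admissible $\nu$, and we call

$$\nu^*(\Sigma)=\inf\{c\ge0:(c,\infty)\subset\mathcal A(\Sigma)\}$$

the *threshold* of $\Sigma$. By the continuity theorem, the admissible pairs $(\nu,\Sigma)$ form a closed set. For a block-diagonal $\Sigma$, the set $\mathcal A(\Sigma)$ is the intersection of the sets belonging to the blocks.

All positive integers are admissible, and Royen [7] proved $\nu^*(\Sigma)\le[(p-1)/2]$. For an $m$-factorial matrix $\Sigma=W^{-2}+AA^T$, with a positive diagonal $W$ and a real $(p\times m)$-matrix $A$, his Wishart mixture [7, (1.4)] gives $\nu^*(\Sigma)\le m-1$. The matrices with $\nu^*(\Sigma)=0$ were characterized by Griffiths [5] and Bapat [1]. A half-line of admissible exponents for arbitrary hyperbolic polynomials was recently obtained by Wei [10].

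The standard source of inadmissible values is Gindikin's theorem [4]. Scott and Sokal [8, Theorem 1.3] give it in the following form: if positive semi-definite matrices $A_j$ span the symmetric $(m\times m)$-matrices, then $|\sum t_jA_j|^{-\nu/2}$ is the Lt of a positive measure exactly for $\nu\in\mathbb N\cup[m-1,\infty)$. Brändén [2] applied this to $\alpha$-permanents.

All these criteria treat an open interval between two consecutive integers as a whole. For spanning-tree polynomials, Scott and Sokal ask whether this must be so [8, Question 1.14]. One might therefore hope to complete the results of [7] by a formula $\mathcal A(\Sigma)=\mathbb N\cup[c(\Sigma),\infty)$, perhaps with an integer $c(\Sigma)$.

No such formula exists, even with a real $c(\Sigma)$. In section 2 the bound $m-1$ is lowered, under a condition on the loadings, to a number which is in general not an integer (theorem 2). In section 3 this number is shown to be asymptotically exact (theorem 3), and matrices with arbitrarily many gaps in $\mathcal A(\Sigma)$ are constructed (theorem 4).

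## 2. A Sufficient Condition with a Non-Integer Bound

We write the non-singular matrix $\Sigma$ in the form

$$\Sigma^{-1}=D-VV^T,\qquad D=\operatorname{diag}(d_1,\dots,d_p),\tag{2.1}$$

where the real $(p\times m)$-matrix $V$ has the rows $v_j^T$. For $\Sigma=W^{-2}+AA^T$ one can take $D=W^2$ and $V=W^2A(I_m+A^TW^2A)^{-1/2}$. The number $m$ need not be minimal, so every non-singular $\Sigma$ has such a representation.

We need some classical facts on the function

$$J(y)=J_\alpha(y)=\sum_{n\ge0}\frac{y^n}{n!\,(\alpha)_n}=\prod_{n\ge1}\Big(1+\frac y{y_n}\Big).\tag{2.2}$$

Here $y_n>0$, and $y_n>(\alpha-1)^2/4$ if $\alpha>1$ (see [9, Chapter XV]). Hence $f=J'/J$ is positive and decreasing on $[0,\infty)$. We have $J^{(n)}=J_{\alpha+n}/(\alpha)_n$, and the Cauchy–Schwarz inequality gives $J_{\alpha+1}^2\le J_\alpha J_{\alpha+2}$. This means

$$0\le -f'\le f^2/(\alpha+1).\tag{2.3}$$

Together with $yJ''+\alpha J'=J$ we get $\frac{\alpha}{\alpha+1}yf^2+\alpha f\le1\le yf^2+\alpha f$. Thus

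$$c\,(1+y)^{-1/2}\le f(y)\le C(1+y)^{-1/2},\qquad y\ge0,\tag{2.4}$$

uniformly for $\alpha$ in compact subsets of $(0,\infty)$.

A smooth function $\psi$ of a symmetric $(m\times m)$-matrix $S$ is called a *test function* if $\psi$ and all its derivatives decrease exponentially on the cone $S\ge0$. For $2\alpha>m-1$ the Riesz distribution is

$$R_\alpha(\psi)=\frac1{\Gamma_m(\alpha)}\int_{S>0}\psi(S)\,|S|^{\alpha-(m+1)/2}dS,\qquad \Gamma_m(\alpha)=\pi^{m(m-1)/4}\prod_{j=0}^{m-1}\Gamma\big(\alpha-\tfrac j2\big).$$

It extends to an entire function of $\alpha$ by $R_\alpha(\psi)=R_{\alpha+1}(|-\partial|\psi)$, where $\partial=\big(\frac{1+\delta_{ij}}2\frac{\partial}{\partial s_{ij}}\big)$. For all $\alpha$, $Z>0$ and $\varepsilon>0$,

$$R_\alpha(\operatorname{etr}(-ZS))=|Z|^{-\alpha},\qquad R_\alpha(\psi(\cdot/\varepsilon))=\varepsilon^{m\alpha}R_\alpha(\psi)\tag{2.5}$$

(see [3, Chapter VII]). For $\alpha>0$ and $x\in(0,\infty)^p$ put

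$$\psi_x(S)=\operatorname{etr}(-S)\prod_{j=1}^pJ(x_jv_j^TSv_j),\qquad g(x)=|\Sigma|^{-\alpha}R_\alpha(\psi_x)\prod_{j=1}^p\frac{x_j^{\alpha-1}e^{-d_jx_j}}{\Gamma(\alpha)}.\tag{2.6}$$

This is the mixture [7, (1.4)], continued analytically. By (2.4), $\psi_x$ is a test function. Integrating over $x$ first, we find for $g$ the Lt

$$|\Sigma|^{-\alpha}\,|D+T|^{-\alpha}\,|I_m-V^T(D+T)^{-1}V|^{-\alpha}=|I_p+\Sigma T|^{-\alpha}.$$

The interchange is allowed, and $g$ is integrable. Indeed, every $S$-derivative of $\psi_x$ is bounded by $\psi_x$ times a polynomial in $x$, and $D-\varepsilon I_p-VV^T>0$ for small $\varepsilon$. Since $g$ is continuous, the uniqueness of the Lt gives

$$\nu\in\mathcal A(\Sigma)\iff R_\alpha(\psi_x)\ge0\ \text{ for all }x.\tag{2.7}$$

Now let $H$ be an indefinite symmetric $(m\times m)$-matrix. For $S>0$ let $\mu_1\ge\dots\ge\mu_m$ be the eigenvalues of $M=S^{-1/2}HS^{-1/2}$, and set

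$$a=\mu_1>0,\qquad b=-\mu_m>0,\qquad P_1=\sum_{1<j<m}\mu_j,\qquad P_2=\sum_{1<j<m}\mu_j^2 .$$

Primes on functions of $S$ denote derivatives in the direction $H$. The interval just below the Wishart range is parametrized by

$$\nu=2\alpha=m-2+\theta,\qquad0<\theta<1,\qquad\gamma=\frac{m+1}2-\alpha=\frac{3-\theta}2 .\tag{2.8}$$

**Theorem 1.** *Under (2.8), every test function satisfies*

$$R_\alpha(\psi)=c_\alpha\int_{S>0}\left(2\theta ab\,\psi+\frac{\psi''-2\gamma P_1\psi'+(\gamma^2P_1^2+\gamma P_2)\psi}{2-\gamma}\right)\frac{|S|^{-\gamma}}{(a+b)^2}\,dS,\tag{2.9}$$

*where $c_\alpha=((1-\gamma)\Gamma_m(\alpha))^{-1}>0$. The integral of each term converges absolutely.*

From this we obtain

**Theorem 2.** *Let $\Sigma$ be given by (2.1). Suppose that there is an indefinite symmetric matrix $H$ with exactly $N$ positive eigenvalues such that*

$$\operatorname{tr}H\le0,\qquad v_j^THv_j\ge0,\quad j=1,\dots,p.\tag{2.10}$$

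*Then every positive $\nu\ge\max(m-2,\tau)$ is admissible, where*

$$\tau=(m+1)(1-1/N).\tag{2.11}$$

**Remark.** This improves the bound $m-1$ whenever $N<(m+1)/2$. The gain is a full unit if $N\le(m+1)/3$.

**Proof of theorem 2.** Integer values and values $\nu>m-1$ are admissible, so assume (2.8). Put

$$L=(\log\psi_x)'=-\operatorname{tr}H+\sum_j(v_j^THv_j)\,x_jf(x_jv_j^TSv_j),\qquad\kappa=-(\log\psi_x)''.$$

All summands of $L$ are non-negative by (2.10). Hence (2.3) gives $0\le\kappa\le L^2/(\alpha+1)$. For $\psi=\psi_x$ the large bracket in (2.9) equals

$$\psi_x\left(2\theta ab+\frac{(L-\gamma P_1)^2+\gamma P_2-\kappa}{2-\gamma}\right).\tag{2.12}$$

This is non-negative if $P_1\le0$.

Let $P_1>0$. Exactly $N-1$ of the numbers $\mu_2,\dots,\mu_{m-1}$ are positive, so $P_1^2\le(N-1)P_2$. With $\beta=(N-1)\gamma$ it follows that

$$(L-\gamma P_1)^2+\gamma P_2\ \ge\ (L-\gamma P_1)^2+\frac{(\gamma P_1)^2}\beta\ \ge\ \frac{L^2}{1+\beta}.$$

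The right side is at least $\kappa$ if $\beta\le\alpha$. Since

$$2(\beta-\alpha)=N(\tau-\nu),\tag{2.13}$$

the assertion follows from (2.7). □

**Proof of theorem 1.** We keep $\psi$ fixed and let $\gamma$ vary, with $\theta=3-2\gamma$ and $\alpha=(m+1)/2-\gamma$. For $G\in C^2[-1,1]$ and $\gamma<2$ define

$$\Lambda(G)=2\theta\int_{-1}^1(1-u^2)^{1-\gamma}G\,du+\frac1{2-\gamma}\int_{-1}^1(1-u^2)^{2-\gamma}\frac{d^2G}{du^2}\,du.\tag{2.14}$$

Let first $\gamma<-2$. Two integrations by parts give

$$\tfrac14\Lambda(G)=(1-\gamma)\int_{-1}^1(1-u^2)^{-\gamma}G\,du.\tag{2.15}$$

The line $S+sH$ meets the open cone in the segment $-1/a<s<1/b$. Map this segment by an increasing affine map onto $-1<u<1$. Along it the determinant has the form $(1-u^2)q$, where $q$ is a positive multiple of $\prod_{1<j<m}(1+\mu_js)$. At the point $S$ we have

$$1-u^2=\frac{4ab}{(a+b)^2},\qquad\frac{ds}{du}=\frac{a+b}{2ab},\qquad(\log q)'=P_1,\qquad(\log q)''=-P_2 .$$

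Apply (2.15) to $G=q^{-\gamma}\psi$ and integrate over all lines parallel to $H$. This gives (2.9) for $\gamma<-2$.

It remains to prove absolute convergence for $\gamma<3/2$. Both sides are then holomorphic for $\operatorname{Re}\gamma<3/2$, and therefore equal there. The constant $c_\alpha$ is positive because the last gamma factor of $\Gamma_m(\alpha)$ is $\Gamma(1-\gamma)$, and $(1-\gamma)\Gamma(1-\gamma)=\Gamma(2-\gamma)$.

Write

$$S=\sum_j\xi_jo_jo_j^T,\qquad0<\xi_1<\dots<\xi_m,\qquad h=o_1^THo_1,\tag{2.16}$$

with an orthogonal matrix $O=(o_1,\dots,o_m)$. Then $dS$ is proportional to $\prod_{i<j}(\xi_j-\xi_i)\,d\xi\,dO$, where $dO$ is the Haar measure. The two largest singular values $\sigma_1\ge\sigma_2$ of $M$ satisfy

$$a+b\ge\sigma_1\ge\max\Big(\frac{|h|}{\xi_1},\frac{\|H\|}{\xi_m}\Big),\qquad\sigma_1\sigma_2\le\frac{\|H\|^2}{\xi_1\xi_2}.$$

The last inequality follows by taking second exterior powers.

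After division by $(a+b)^2$, the quantities $ab$, $P_1^2$, $P_2$ are at most $C\sigma_2/\sigma_1$, and the quantities $1$, $|P_1|$ are at most $C(1+\xi_m)/\sigma_1$. So all five quotients are bounded by

$$C(1+\xi_m)^2\min\Big(1,\frac{\xi_1}{\xi_2h^2}\Big)\le C(1+\xi_m)^2\Big(\frac{\xi_1}{\xi_2}\Big)^{\rho}|h|^{-2\rho},$$

where we choose $\max(0,\gamma-1)<\rho<1/2$.

In suitable linear coordinates an indefinite quadratic form is $z_1z_2$ plus a form in the other variables. Since $2\rho<1$, the integral of $|z_1z_2+c|^{-2\rho}$ over a fixed square is bounded uniformly in $c$. By homogeneity, $|h|^{-2\rho}$ is therefore integrable with respect to $dO$.

Finally, $\prod_{i<j}(\xi_j-\xi_i)\le\prod_j\xi_j^{j-1}$. The successive integrals of $(\xi_1/\xi_2)^\rho\prod_j\xi_j^{j-1-\gamma}$ over $\xi_1,\xi_2,\dots$ converge at zero, because $\rho+1-\gamma>0$ and $j\big(\frac{j+1}2-\gamma\big)>0$ for $j\ge2$. Convergence at infinity is ensured by the test function. □

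## 3. Sharpness of the Bound and Matrices with Many Gaps

In this section

$$m\ge3,\qquad\frac{m+1}3<N\le\frac{m+1}2,\tag{3.1}$$

so that $m-2<\tau\le m-1$. For each $m\ge3$ the value $N=[(m+1)/2]$ is allowed. Put $p=m(m+1)/2$, and let

$$H_0=\operatorname{diag}(1,\dots,1,0,\dots,0,-1)$$

be the $(m\times m)$-matrix with $N$ entries $1$ and one entry $-1$.

A quadratic form which vanishes on the cone $w^TH_0w=0$ is a multiple of $H_0$. To see this, insert $w=(y,z,\pm|y|)$ with arbitrary $y\in\mathbb R^N$ and $z\in\mathbb R^{m-N-1}$. So we can choose $w_1,\dots,w_{p-1}$ on this cone such that the matrices $w_jw_j^T$ are a basis of the orthogonal complement of $H_0$. The matrix $K=\sum_{j<p}w_jw_j^T$ is positive definite, since no non-zero $zz^T$ is a multiple of $H_0$.

Add the vector $w_p=(1,0,\dots,0)^T$ and set

$$v_j=K^{-1/2}w_j,\qquad H=K^{1/2}H_0K^{1/2},\qquad\Sigma_{m,N}=(dI_p-VV^T)^{-1}$$

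with any $d>\|V\|^2$. Then

$$\sum_{j<p}v_jv_j^T=I_m,\qquad\operatorname{tr}H=0,\qquad v_j^THv_j=0\ \ (j<p),\qquad v_p^THv_p=1.\tag{3.2}$$

Hence $[\tau,\infty)\subset\mathcal A(\Sigma_{m,N})$ by theorem 2.

**Theorem 3.** *Let $m$ and $N$ satisfy (3.1).*

*(a) There is an $\eta>0$ such that no $\nu\in(m-2,m-2+\eta)$ is admissible for $\Sigma_{m,N}$. In particular, $m-2<\nu^*(\Sigma_{m,N})\le\tau$.*

*(b) For every $\varepsilon>0$ there is an $m_0$, independent of $N$, such that for $m\ge m_0$ no $\nu\in(m-2,\tau-\varepsilon]$ is admissible for $\Sigma_{m,N}$.*

**Remark.** The $(10\times10)$-matrix $\Sigma_{4,2}$ has its threshold in $(2,5/2]$. Since $\tau-(m-2)=3-(m+1)/N$, part (b) shows that the fractional parts of the thresholds are dense in $(0,1)$. By part (a), the condition $N\le(m+1)/3$ for the gain of a full unit in theorem 2 is exact for every $m\ge3$.

**Theorem 4.** *(a) For every integer $k\ge1$ there are a non-singular covariance matrix $\Sigma$ of order $(k+2)(k+3)/2$ and an $\eta>0$ such that $[k,k+\eta]\cup[k+1,\infty)\subset\mathcal A(\Sigma)$, but some $\nu\in(k+\eta,k+1)$ is not admissible.*

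*(b) For every $n$ there is a $k_0$ with the following property. For each integer $k\ge k_0$ there is a non-singular covariance matrix $\Sigma$ for which $\mathcal A(\Sigma)\cap[k,k+1]$ has more than $n$ connected components of positive length.*

We derive theorem 4 from theorems 2 and 3 and the following two lemmas.

**Lemma 1.** *If $m\ge3$ and the assumptions of theorem 2 hold with $\operatorname{tr}H<0$, then $[m-2,m-2+\eta]\subset\mathcal A(\Sigma)$ for some $\eta>0$.*

**Lemma 2.** *Let $\Sigma$ be any non-singular covariance matrix, and let $\nu_0>0$ be inadmissible for it. Then there is a non-singular $\Sigma'$ with $1+\mathcal A(\Sigma)\subset\mathcal A(\Sigma')$ and $1+\nu_0\notin\mathcal A(\Sigma')$.*

**Proof of theorem 4.** By theorem 3(a), choose $\nu_0\in(m-2,\tau)$ inadmissible for $\Sigma_{m,N}$. For small $\delta>0$ replace $V$ and $H$ by

$$V(I_m-\delta H)^{-1/2}\qquad\text{and}\qquad H-\delta H^2 .$$

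This preserves the numbers $v_j^THv_j$ and the signature of $H$, and it makes the trace negative. The value $\nu_0$ stays inadmissible, since the inadmissible pairs form an open set. By theorem 2 and lemma 1, the new covariance matrix $\Sigma$ satisfies

$$[m-2,m-2+\eta]\cup[\tau,\infty)\subset\mathcal A(\Sigma),\qquad\nu_0\notin\mathcal A(\Sigma).$$

With $m=k+2$ this proves (a).

For (b) take $m=3N-2$ with $N\ge2$, so that $\tau=m-2+1/N$. By repeated use of lemma 2 we get numbers $0<\eta_N<\theta_N<1/N$ with the following property. For every integer $k\ge3N-4$ there is a non-singular matrix for which all values in

$$[k,k+\eta_N]\cup[k+1/N,\infty)$$

are admissible, whereas $k+\theta_N$ is not. The numbers $\eta_N$ and $\theta_N$ do not depend on $k$.

Choose $N_1<\dots<N_n$ successively with $1/N_{i+1}<\eta_{N_i}$, and put $k_0=3N_n-4$. For $k\ge k_0$ let $\Sigma$ be block-diagonal with the $n$ corresponding matrices as blocks. Then $\mathcal A(\Sigma)$ contains the $n+1$ intervals

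$$[k,k+\eta_{N_n}],\qquad[k+1/N_{i+1},\,k+\eta_{N_i}]\quad(1\le i<n),\qquad[k+1/N_1,\,k+1].$$

They are separated by the inadmissible values $k+\theta_{N_i}$. □

**Proof of theorem 3.** We use (2.8) and $\beta=(N-1)\gamma$. For $z,\ell>0$ let

$$G(s)=(1+s)^{-\beta}J(zs),\qquad0\le s\le\ell,$$

regarded also as a function of $u=2s/\ell-1$. We first show that

$$\Lambda(G)<0\ \text{ for some }z,\ell>0\quad\Longrightarrow\quad\nu\notin\mathcal A(\Sigma_{m,N}).\tag{3.3}$$

The linear map $S\mapsto y=(v_j^TSv_j)_{j<p}$ has the kernel $\mathbb RH$. It maps the open cone onto an open set $\Omega\subset(0,\infty)^{p-1}$, and $\operatorname{tr}S=\sum y_j$ by (3.2). For a test function of the form $\phi(y)J(zv_p^TSv_p)$, integrate in (2.9) first along the lines parallel to $H$. This gives

$$R_\alpha\big(\phi(y)J(zv_p^TSv_p)\big)=\int_\Omega\phi(y)\Phi(y)\,dy .$$

Here $\Phi$ does not depend on $\phi$, and $\Phi(y)$ is a positive multiple of $\Lambda\big(q^{-\gamma}J(zv_p^TSv_p)\big)$, taken on the segment above $y$. By the absolute convergence in theorem 1, $\Phi(y)\exp(-c\sum y_j)$ is integrable for every $c>0$.

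One of these segments is

$$S(s)=K^{1/2}\operatorname{diag}(s,\,1+s,\dots,1+s,\,1,\dots,1,\,\ell-s)K^{1/2},\qquad0<s<\ell,$$

with $N-1$ entries $1+s$. On it $v_p^TS(s)v_p=s$, and $q$ is proportional to $(1+s)^{N-1}$. Thus $\Lambda(G)<0$ means $\Phi(y^0)<0$ at the corresponding point $y^0$. Both end points are simple zeros of the determinant. So the end points and $q$ depend continuously on $y$ near $y^0$, and $q$ stays positive on $[-1,1]$. Therefore $\Phi<0$ in a neighbourhood $U$ of $y^0$.

Suppose that $\nu$ is admissible. Use (2.7) with $x_p=\delta z$, $0<\delta<1$, and the homogeneity in (2.5). We get

$$\int_\Omega\Phi(y)\prod_{j<p}g_\alpha(x_j,y_j/\delta)\,dy\ge0,$$

where $g_\alpha(x,y)=x^{\alpha-1}e^{-x-y}J(xy)/\Gamma(\alpha)$ is the non-central gamma density.

Let $\chi\ge0$ be continuous and not identically zero, with compact support in $U$. Multiply by $\chi(\delta x_1,\dots,\delta x_{p-1})$ and integrate over these $x_j$. The result is $\int\Phi\chi_\delta\,dy\ge0$, where $\chi_\delta(y)=E\chi(\delta X)$ and the independent variables $X_j$ have the densities $g_\alpha(\cdot,y_j/\delta)$. From

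$$E\,e^{-t\delta X_j}=(1+t\delta)^{-\alpha}\exp\big(-ty_j/(1+t\delta)\big)$$

we see that $\chi_\delta\to\chi$ pointwise as $\delta\to0$, and that $\chi_\delta(y)\le C\exp(-\frac12\sum y_j)$. Dominated convergence gives $\int\Phi\chi\,dy\ge0$. This contradiction proves (3.3).

(a) First put $\theta=0$. Then $\beta>\alpha>0$ by (2.13). With $z=\beta(\alpha+1)$ we have

$$G''(0)=\beta(\beta+1)-\frac{2\beta z}\alpha+\frac{z^2}{\alpha(\alpha+1)}=\beta\Big(1-\frac\beta\alpha\Big)<0 .$$

Choose $\ell$ so small that $G''<0$ on $[0,\ell]$. Then $\Lambda(G)<0$, because the first term of (2.14) vanishes. For these fixed $z$ and $\ell$, the number $\Lambda(G)$ is continuous in $\theta\ge0$. So (3.3) applies for all small $\theta>0$.

(b) Uniformly in $0\le\theta\le1$ we have

$$\sqrt{\omega/\pi}\;\Lambda(e^{-\omega u^2})\to2\theta-2\qquad(\omega\to\infty).$$

Indeed, the region $|u|\ge1/2$ is negligible. On $|u|\le1/2$ integrate the second term of (2.14) twice by parts, and use that $(1-u^2)^{2-\gamma}$ has the second derivative $-2(2-\gamma)$ at zero. Fix $\omega$ such that $\Lambda(e^{-\omega u^2})\le-c<0$ for all $\theta\le1-\varepsilon$.

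Now let $m\to\infty$. All estimates are uniform in $N$ and in $\nu\in(m-2,\tau-\varepsilon]$. For these values $\theta\le1-\varepsilon$. By (2.13) and (3.1), the ratio $\beta/\alpha$ is bounded and at least $1+\varepsilon/3$. Define $\ell$ by

$$(\ell/2)^2\,\beta(\beta/\alpha-1)=2\omega,$$

so that $\ell=O(m^{-1/2})$. For $z\le2\alpha\beta$ and $s\le\ell$ we have $zs=o(\alpha^2)$. The product in (2.2) then gives

$$f(zs)\sim f(0)=\alpha^{-1},\qquad f'(zs)\sim f'(0)\sim-\alpha^{-3}.$$

By the intermediate value theorem there is a $z\sim\alpha\beta$ for which $(\log G)'(s)=-\beta/(1+s)+zf(zs)$ vanishes at $s=\ell/2$. For this $z$, uniformly on $[0,\ell]$,

$$(\log G)''(s)=\beta(1+s)^{-2}+z^2f'(zs)\sim-\beta(\beta/\alpha-1).$$

Consequently $G/G(\ell/2)$, as a function of $u$, converges to $e^{-\omega u^2}$ in $C^2[-1,1]$. The functionals $\Lambda$ are bounded on this space uniformly in $\theta$. Hence $\Lambda(G)<0$ for large $m$, and (3.3) applies. □

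**Proof of lemma 1.** The idea is that the integrand of (2.9) is negative only near matrices of rank $m-2$, and that there the positive terms are larger by a factor of order $1/\theta$.

Take a small $\varepsilon>0$, and let $\mathcal B$ be the Euclidean ball of symmetric matrices with centre $H+\varepsilon I_m$ and radius $\varepsilon/2$. From now on $H$ is uniformly distributed on $\mathcal B$. Every such $H$ is indefinite and satisfies

$$\operatorname{tr}H\le-c,\qquad v_j^THv_j\ge c|v_j|^2 .$$

Here and below $0<\theta\le1/2$, and the positive constants depend only on $V$ and $\mathcal B$.

We average (2.9) over $H$, with $\psi=\psi_x$ and the coordinates (2.16). For fixed $o_1$ the variable $h$ has a density bounded by a constant. So the estimates in the proof of theorem 1 show that the averaged integral converges absolutely. Put

$$\lambda(S)=1+\sum_j|v_j|^2x_jf(x_jv_j^TSv_j).$$

Then $c\lambda(S)\le L\le C\lambda(S)$. Since $\gamma/(2-\gamma)\ge1$, $2-\gamma\ge1/2$ and $\kappa\le\frac23L^2$, the expression (2.12) is at least

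$$\psi_x\big(2\theta ab+P_2-2L^2\,\mathbf 1_{\mathcal N}\big),\qquad\mathcal N=\{(L-\gamma P_1)^2<\kappa\}.\tag{3.4}$$

On $\mathcal N$ we have $L\le CP_1\le C\mu_2$. The minimax principle, applied to the hyperplane $o_1^\perp$, gives $\mu_2\le\|H\|/\xi_2$. Hence

$$L\le Ca\quad\text{and}\quad\xi_2\lambda(S)\le C\qquad\text{on }\mathcal N.\tag{3.5}$$

Now fix $S_0=\sum_{j\ge3}\xi_jo_jo_j^T$. Let $E$ be its two-dimensional kernel, and put $r=\min(\xi_3,1/\lambda(S_0))\le1$. The remaining variables are $H$, the Haar-distributed orthonormal basis $(o_1,o_2)$ of $E$, and $0<\xi_1<\xi_2<\xi_3$. Up to a positive factor depending only on $S_0$ and $\theta$, the expression (3.4) is integrated against

$$\frac{(\xi_1\xi_2)^{-\gamma}(\xi_2-\xi_1)}{(a+b)^2}\prod_{i\le2<j}\Big(1-\frac{\xi_i}{\xi_j}\Big).$$

It suffices to show that this inner integral is non-negative for small $\theta$, uniformly in $S_0$ and $x$.

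*The negative term.* Let $y=x_jv_j^TSv_j$ and $y_0=x_jv_j^TS_0v_j$. Then $0\le y-y_0\le x_j|v_j|^2\xi_2$. On $\mathcal N$ we get $(y-y_0)f(y)\le C$ from (3.5). By (2.4) this implies successively

$$y-y_0\le C\sqrt{1+y},\qquad1+y\le C(1+y_0),\qquad f(y_0)\le Cf(y).$$

Thus $\lambda(S)\le\lambda(S_0)\le C\lambda(S)$. It follows that $\xi_2\le Cr$ and $L\le C/r$ on $\mathcal N$. Moreover, since $\log J$ is concave,

$$\psi_x(S)\le\psi_x(S_0)e^{\xi_2\lambda(S_0)}\le C\psi_x(S_0).$$

From (3.5) and $a+b\ge|h|/\xi_1$ we obtain

$$\frac{L^2\,\mathbf 1_{\mathcal N}}{(a+b)^2}\le C\min\Big(1,\frac{\xi_1^2}{r^2h^2}\Big).$$

The mean of the right side over $H$ is at most $C\xi_1/r$. So the negative term contributes in absolute value at most

$$\frac{C\psi_x(S_0)}r\int_0^{Cr}\xi_2^{1-\gamma}\int_0^{\xi_2}\xi_1^{1-\gamma}\,d\xi_1\,d\xi_2\le Cr^\theta\psi_x(S_0).\tag{3.6}$$

*The positive terms.* We keep only the region $\xi_2\le r/2$, $\zeta=\xi_1/\xi_2\le1/2$. There $\psi_x(S)\ge e^{-1}\psi_x(S_0)$, and the weight, including $d\xi_1d\xi_2$, is at least

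$$c\,(a+b)^{-2}\,\xi_2^{\theta-1}\zeta^{-\gamma}\,d\xi_2\,d\zeta .$$

Let $H_E$ be the restriction of the form $H$ to $E$, and let $\Delta=\det H_E$. In the basis $o_1,\dots,o_m$ the matrix $M$ has the entries $o_i^THo_j/\sqrt{\xi_i\xi_j}$. We use the interlacing inequalities for its leading $(2\times2)$-block.

If $\Delta>0$, then $H_E$ is definite. Hence $\mu_2\ge c\Delta/\xi_2$ or $\mu_{m-1}\le-c\Delta/\xi_2$. Since $m\ge3$ and $a+b\le C/\xi_1$, we get $P_2/(a+b)^2\ge c\Delta^2\zeta^2$. The integral of this term is at least $c\Delta^2r^\theta/\theta$.

If $\Delta<0$, then $ab\ge|\Delta|/(\xi_1\xi_2)$. As a function of the angle of $o_1$ in $E$, $h$ has a zero and a bounded derivative. So $|h|\le\sqrt\zeta$ on a set of angles of measure at least $c\sqrt\zeta$. On this set all entries of $M$ are at most $C/\sqrt{\xi_1\xi_2}$ in absolute value, and hence $ab/(a+b)^2\ge c|\Delta|$. The integral of the term $2\theta ab$ is therefore at least

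$$c\,\theta|\Delta|\int_0^{r/2}\xi_2^{\theta-1}d\xi_2\int_0^{1/2}\zeta^{\theta/2-1}d\zeta\ \ge\ c\Delta^2r^\theta/\theta,$$

where we used that $|\Delta|$ is bounded.

The mean of $\Delta^2$ over $\mathcal B$ is a positive continuous function of the plane $E$, so it has a positive lower bound. Together with (3.6), this shows that the inner integral is at least

$$(c/\theta-C)\,r^\theta\psi_x(S_0).$$

This is positive for $\theta<c/C$. The lemma follows from (2.7), the integer $m-2$ being admissible. □

**Proof of lemma 2.** We use one step of the Bartlett decomposition. Let $p$ now denote the order of $\Sigma$, and let $\alpha>0$ be arbitrary. Consider the product of the gamma distribution with shape $\alpha+\frac12$ for a variable $x_0$, the distribution $N(0,\Sigma/2)$ for $y\in\mathbb R^p$, and the finite signed measure $g(x)dx$ from (2.6). Take its image under the map

$$(x_0,y,x)\mapsto\Big(x_0,\ \big(x_j+y_j^2\big)_{j\le p},\ \big(x_j+(y_j+\sqrt{x_0})^2\big)_{j\le p}\Big).$$

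For $x_0>0$ this map is injective with a continuous inverse. So the image measure is positive if and only if $2\alpha\in\mathcal A(\Sigma)$.

For non-negative arguments $(t_0,t,u)$ put $T_1=\operatorname{diag}(t_j+u_j)$. Integrating over $x$, $y$ and $x_0$ in this order, we find the Lt

$$\Big(|I_p+\Sigma T_1|\,\Big(1+t_0+\sum_ju_j-u^T(\Sigma^{-1}+T_1)^{-1}u\Big)\Big)^{-\alpha-1/2}.$$

By the Schur complement formula, this equals $|I_{2p+1}+\Sigma^+\operatorname{diag}(t_0,t,u)|^{-\alpha-1/2}$. Here $\Sigma^+$ is the covariance matrix of $(Z_0,Z,Z+Z_0\mathbf 1)$, with independent $Z_0\sim N(0,1)$ and $Z\sim N(0,\Sigma)$. Hence $\nu+1\in\mathcal A(\Sigma^+)$ if and only if $\nu\in\mathcal A(\Sigma)$.

The matrix $\Sigma^+$ is singular, so we take $\Sigma'=\Sigma^++\varepsilon I$. For small $\varepsilon>0$ the value $\nu_0+1$ stays inadmissible. On the other hand,

$$|I+\Sigma'T|=|I+\varepsilon T|\,\big|I+\Sigma^+T(I+\varepsilon T)^{-1}\big|.$$

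For every value in $\mathcal A(\Sigma^+)$, this exhibits (1.1) for $\Sigma'$ as the Lt of a mixture of products of scaled non-central gamma distributions. Thus $\mathcal A(\Sigma^+)\subset\mathcal A(\Sigma')$. □

**Some further remarks.** In [7] it is asked whether inadmissible values occur in $([(p-3)/2],[(p-1)/2])$ for some $p\ge5$. For $p=6$ this interval is $(1,2)$, and $\Sigma_{3,2}$ shows that they do. This fact alone could also be deduced from [8, Theorem 1.3]. Theorem 4(a) with $k=1$ says more: for a single $(6\times6)$-matrix, the interval contains admissible values followed by inadmissible ones.

Theorems 3 and 4 give a negative answer to the analogue of [8, Question 1.14] for the polynomials $|I_p+\Sigma T|$. They do not decide the original question on graphs, and they do not determine the largest threshold in a given dimension $p$.

In theorem 4(b) the integer $k_0$ grows with the number of gaps. We do not know whether arbitrarily many gaps can occur in a fixed interval such as $(1,2)$, or whether $\mathcal A(\Sigma)$ always has finitely many components.
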